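\documentclass{article}
\def\sbd{\vspace{8pt}\noindent\bf}
\def\pr#1#2{\langle #1,#2\rangle}
\def\hd{\mathrm{hd}}
\def\tl{\mathrm{tl}}

\begin{document}
\begin{center}
{\Large{\bf An Undecidability Theorem for Two Second-Order\\[4pt]
Linear Equations with One Common Variable}}
\\[15pt]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

We show that the conjunction of two second order linear unification problems is undecidable, even when the two problems share a single variable. Given an integer $n$ and closed terms $s_{1}, ..., s_{n}, t_{1}, ..., t_{n}$, built from a binary constant $f$ and two constants $a$ and $b$, one cannot decide whether the equations
$$(F~s_{1}~...~s_{n}) = (f~x~x) \qquad\qquad (F~t_{1}~...~t_{n}) = v$$
have a common solution. Here $v$ is a fixed first order term whose only variable is $y$. Any first order term on these constants with a repeated variable can take the place of $(f~x~x)$, for a suitable $v$. With no repeated variable in that term the problem is decidable. As an application, second order unification is undecidable with one first order variable and two occurrences of one second order variable, whose arity is again part of the input.

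\section{An Undecidability Proof for Two Independent Linear Equations}

We work in simply typed lambda-calculus modulo $\alpha\beta\eta$, with one base type $\iota$ and with symbols of order at most two. A {\it first order term} is a term of type $\iota$ built from constants and first order variables. Following Dowek \cite{Dowek}, we call a problem {\it linear} when no second order variable occurs twice in it. First order variables may be repeated.

An {\it independent pair} is a problem
$$(F~s_{1}~...~s_{n}) = u \qquad\qquad (F~t_{1}~...~t_{n}) = v$$
where the $s_{i}$ and $t_{i}$ are closed first order terms, and $u$ and $v$ are first order terms with no common variable.

{\sbd Remark:} Dowek \cite{Dowek} decides linear problems and derives a partial algorithm for the others. It renames apart the occurrences of each second order variable, solves the resulting linear problem, and keeps the solutions in which the copies agree. This comparison is made only when no flexible-flexible equation is left and each copy is unbound or has a closed value. Otherwise the algorithm gives no answer.

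Independent pairs are the first problems on which one would try to remove this restriction. After renaming, such a pair falls apart into two unrelated linear equations and one comparison remains to be made. Each of the two equations even has a finite complete set of unifiers \cite[Section 5]{VBN}. We show that no algorithm can make this comparison.

{\sbd Remark:} Second order unification is undecidable \cite{Goldfarb}, and remains so when the arguments of the variables are closed \cite{Schubert}. Levy and Veanes \cite{LV} prove undecidability with closed arguments and five occurrences of second order variables, and also with two second order variables that occur twice each. The closest result is that of Ganzinger, Jacquemard and Veanes \cite{GJV}. They use one second order variable with two occurrences, and several first order variables (eight, as reported in \cite{CP}).

From these works we take the reading of two occurrences of a variable as a step of rewriting. We also take the idea, which goes back to \cite{Goldfarb}, of comparing a term with a shifted copy of itself. There the comparison is written into the problem, through an equation or a first order variable that links the occurrences. An independent pair has no such link, and we have to create one by an argument on heights (Lemma 2). The single term $y$ then encodes an invariant of a machine, rather than a computation.

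{\sbd Definition:} In this section the constants are $f : \iota \rightarrow \iota \rightarrow \iota$ and $a, b : \iota$. We write $\pr{t}{t'}$ for $(f~t~t')$. A {\it tree} is a closed first order term. Positions are words on $\{0,1\}$, and $Z|_{w}$ is the subtree of $Z$ at position $w$. A word counts as a prefix of itself. A tree is {\it perfect of height $k$} when all its leaves are at depth $k$. We put
$$T_{0}[t] = t, \qquad T_{k+1}[t] = \pr{T_{k}[t]}{T_{k}[t]}, \qquad C[t] = \pr{t}{\pr{t}{t}}.$$
The two immediate subtrees of a tree $C[Y]$ have different heights, so a tree that contains $C[Y]$ is never perfect.

Consider {\it rules} $s_{1} \rightarrow t_{1}, ..., s_{n} \rightarrow t_{n}$ between trees. A {\it step} $Z \Rightarrow Z'$ selects a possibly empty set of positions of $Z$, none a prefix of another. At each of these {\it rewritten positions} it replaces some $s_{i}$ by the corresponding $t_{i}$.

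{\sbd Remark:} We have $Z \Rightarrow Z'$ if and only if there is a term $e$, built from $f, a, b, z_{1}, ..., z_{n}$, that becomes $Z$ when each $z_{i}$ is replaced by $s_{i}$, and $Z'$ when each $z_{i}$ is replaced by $t_{i}$. Moreover a solvable problem on $f, a, b$ has a closed solution on $f, a, b$: in the values of a solution, replace every other free symbol by $a$ or by a constant function with value $a$.

Let $u$ and $v$ be first order terms, with or without common variables. It follows that the equations $(F~s_{1}~...~s_{n}) = u$ and $(F~t_{1}~...~t_{n}) = v$ have a common solution if and only if $\theta u \Rightarrow \theta v$ for some substitution $\theta$ of trees for the first order variables.

{\sbd Definition:} A {\it shift machine} consists of a finite set $Q$ of states, two distinct states $q_{0}$ and $q_{*}$, and a function $\delta : Q \times \{0,1\} \rightarrow Q \times \{0,1\}$. For $m \geq 1$, a configuration of width $m$ is a pair $(q, c_{1} ... c_{m})$ of a state and a {\it register} of $m$ bits. If $\delta(q,c_{m}) = (q',c_{0})$, the machine {\it reads} $c_{m}$, {\it writes} $c_{0}$, and passes to the configuration $(q', c_{0} c_{1} ... c_{m-1})$.

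The {\it run of width $m$} starts from $(q_{0},0^{m})$. The width $m$ is {\it safe} when this run never enters the state $q_{*}$.

{\sbd Lemma 1:} It is undecidable whether a shift machine has a safe width.

Let $M$ be a deterministic Turing machine with cells $1, 2, ...$ that starts on cell $1$ of a blank tape, never moves to the left of that cell, and never stops. It is undecidable whether such a machine visits only finitely many cells. Indeed $M$ may simulate an arbitrary machine, mark one new cell after each simulated step, and stay in place for ever if the simulated machine halts.

Let $\Lambda$ be the alphabet made of the tape symbols of $M$, among them the blank $\sqcup$, the pairs (state, tape symbol), and a new letter $\#$. For $k \geq 3$, we represent a configuration of $M$ that uses only the cells $1, ..., k-1$ by a {\it row} of $k$ letters: $\#$ followed by these cells, the scanned cell being written as a pair. The next letter of a cell is a function $g : \Lambda^{3} \rightarrow \Lambda$ of its left neighbour, itself and its right neighbour. The letter $\#$ is left unchanged and, as a neighbour, counts as a cell that is not scanned. The function $g$ does not depend on $k$.

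Put $\ell_{j} = \sqcup$ for $j < 0$ and $\ell_{0} = \#$. Let $\ell_{1}$ be the pair of the initial state and $\sqcup$, and let
$$\ell_{j} = g(\ell_{j-k-1}, \ell_{j-k}, \ell_{j-k+1}) \qquad (j \geq 2).$$
Then $\ell_{0} ... \ell_{k-1}$ is the initial row. The sequence continues with the successive rows of the computation, up to and including the first one, if any, in which $M$ is about to enter cell $k$. Call {\it overflow} a pair on which $M$ moves right, immediately followed by $\#$. The sequence contains an overflow if and only if $M$ visits cell $k$.

Code the letters of $\Lambda$ by words of $B$ bits, with $\sqcup$ coded by $0^{B}$. We build a shift machine that works in two phases.
\begin{itemize}
\item
It writes a $1$, and then writes $0$ at every step up to and including the one at which it reads a $1$. This takes $m+1$ steps and leaves $0^{m}$ in the register. By counting the steps modulo $B$, the machine finds the number $r$ such that $0 \leq r < B$ and $B$ divides $m+r$. Define $k \geq 3$ by $m + r = B(k-2)$.
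\item
From then on it passes the bits it reads through a buffer of $r$ bits, kept in its state and initially zero. It thus behaves as if its register held $k-2$ letters, initially blank. It writes the codes of $\ell_{0}, \ell_{1}, ...$, and while writing $\ell_{j}$ it reads $\ell_{j-k+2}$. It remembers the last three letters read, initially three blanks. Just before it writes $\ell_{j}$ these are $\ell_{j-k-1}, \ell_{j-k}, \ell_{j-k+1}$, so it can compute $\ell_{j}$. It enters $q_{*}$ when it has written an overflow.
\end{itemize}
This machine does not depend on $m$. The width $m$ is safe if and only if $M$ never visits cell $\lceil m/B \rceil + 2$. So there is a safe width if and only if $M$ visits finitely many cells.

{\sbd Definition:} Fix a shift machine. A {\it label} is a triple $(c,p,P)$ where $c$ and $p$ are bits and $P \subseteq Q \setminus \{q_{*}\}$. We choose $L \geq 1$ large enough and identify the labels with distinct perfect trees of height $L$.

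Given a label $\gamma_{\alpha}$ for each word $\alpha$ of length $d$, we write $[\gamma_{\alpha}]_{|\alpha| = d}$ for the perfect tree of height $d + L$ that has $\gamma_{\alpha}$ at position $\alpha$. The rules associated with the machine have the form
$$(c,p,P) \rightarrow [(c_{\alpha},p_{\alpha},P_{\alpha})]_{|\alpha| = d}$$
and $d$ is called the {\it degree} of the rule. We take all the rules of this form with $d = c+1$. We also take those with $d = 5$ that satisfy the following two conditions.
\begin{itemize}
\item
If $c = 0$ and $p = p_{00000}$, then $q_{0} \in P$.
\item
For every $\alpha = \alpha_{1} ... \alpha_{5}$ and every $q \in P_{\alpha}$, if $\delta(q,\alpha_{5}) = (q',c)$ then $q' \in P$.
\end{itemize}
This is a finite list of rules $s_{i} \rightarrow t_{i}$, computable from the machine, and all the $s_{i}$ and $t_{i}$ are perfect. From now on $\Rightarrow$ refers to this list.

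{\sbd Lemma 2:} Let $X$, $X'$ and $Y$ be trees such that
$$X \Rightarrow Y, \qquad X \Rightarrow T_{5}[Y], \qquad X' \Rightarrow Y, \qquad X' \Rightarrow C[Y].$$
Then $Y$ is perfect and $X = X' = Y$.

For a tree $Z$ and an infinite word $\omega$ on $\{0,1\}$, let $h(Z,\omega)$ be the length of the prefix of $\omega$ that is the position of a leaf of $Z$. In a step $Z \Rightarrow Z'$, at most one rewritten position is a prefix of $\omega$. If there is none, then $h(Z',\omega) = h(Z,\omega)$. If there is one, we say that a rule is used {\it along} $\omega$. This position then has length $h(Z,\omega) - L$, and $h(Z',\omega) - h(Z,\omega)$ is the degree of the rule. In both cases
$$h(Z,\omega) \leq h(Z',\omega) \leq h(Z,\omega) + 5.$$

Let $\alpha$ be a word of length $5$. Since $h(T_{5}[Y],\alpha\omega) = 5 + h(Y,\omega)$, the two steps from $X$ give
$$h(Y,\omega) \leq h(X,\alpha\omega) \leq h(Y,\alpha\omega). \eqno(*)$$
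By iteration, $h(Y,\omega) \leq h(Y,w\omega)$ for every word $w$ whose length is a multiple of $5$. Given another infinite word $\omega'$, take such a $w$ that is a prefix of $\omega'$ and is longer than the height of $Y$. Then $h(Y,w\omega) = h(Y,\omega')$, so $h(Y,\omega) \leq h(Y,\omega')$. As $\omega$ and $\omega'$ are arbitrary, $Y$ is perfect. By $(*)$, the tree $X$ is perfect of the same height. So the step $X \Rightarrow Y$ uses no rule, and $X = Y$.

Since $Y$ is perfect, $h(C[Y],\omega) - h(Y,\omega)$ is $1$ when $\omega$ begins with $0$, and $2$ when it begins with $1$. Suppose that the step $X' \Rightarrow Y$ uses a rule of degree $d$ along some $\omega$. Then the step $X' \Rightarrow C[Y]$ uses along $\omega$ a rule of degree $d+1$ or $d+2$. Both rules are applied at the prefix of $\omega$ of length $h(X',\omega) - L$, so they have the same left-hand side $(c,p,P)$. But the rules with this left-hand side have degree $c+1$ or $5$, and these two numbers differ by at least $3$. This is a contradiction, so $X' = Y$.

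{\sbd Lemma 3:} There is a tree $Y$ such that $Y \Rightarrow T_{5}[Y]$ and $Y \Rightarrow C[Y]$ if and only if the machine has a safe width.

We first describe these trees. By Lemma 2 with $X = X' = Y$, such a tree is perfect. In both steps a rule is then used along every infinite word. So the height of $Y$ is $K + L$ for some $K \geq 0$, and in both steps the rewritten positions are all the words of length $K$. We have $K \geq 1$, since $C[Y]$ is not the right-hand side of a rule. Hence
$$Y = [(c_{w},p_{w},P_{w})]_{|w| = K} \qquad \mbox{with } K \geq 1.$$

Consider now any tree $Y$ of this form. For a word $\xi$ of length $K+5$, write $\hd(\xi)$ for its first $K$ letters and $\tl(\xi)$ for its last $K$ letters. Then $T_{5}[Y]|_{\xi} = Y|_{\tl(\xi)}$. For a word $w'$ of length $K-1$, the tree $C[Y]|_{0w'} = Y|_{w'}$ consists of two labels at depth $1$, and the tree $C[Y]|_{1w'} = \pr{Y}{Y}|_{w'}$ consists of four labels at depth $2$. By the definition of the rules, $Y \Rightarrow C[Y]$ is therefore equivalent to condition (1) below, and $Y \Rightarrow T_{5}[Y]$ is equivalent to the conjunction of (2) and (3).
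\begin{enumerate}
\item[(1)]
For every $w$ of length $K$, the bit $c_{w}$ is the first letter of $w$.
\item[(2)]
For every $w$ of length $K$, if $c_{w} = 0$ and $p_{w} = p_{\tl(w00000)}$ then $q_{0} \in P_{w}$.
\item[(3)]
For every $\xi = \xi_{1} ... \xi_{K+5}$ and every $q \in P_{\tl(\xi)}$, if $\delta(q,\xi_{K+5}) = (q',c_{\hd(\xi)})$ then $q' \in P_{\hd(\xi)}$.
\end{enumerate}

Assume that (1), (2) and (3) hold, and let $m = \lceil K/5 \rceil$. For a register $R$ of $m$ bits, let $\widehat{R}$ be the word obtained by repeating each bit of $R$ five times and keeping the first $K$ letters. Since $5(m-1) < K \leq 5m$, the words $R$ and $\widehat{R}$ have the same first letter and the same last letter. We show by induction that $q \in P_{\widehat{R}}$ for each configuration $(q,R)$ of the run of width $m$.
\begin{itemize}
\item
For the initial configuration, $\widehat{R}$ is the word $w = 0^{K}$. We have $c_{w} = 0$ by (1), and $\tl(w00000) = w$. So $q_{0} \in P_{w}$ by (2).
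\item
Suppose that the machine passes from $(q,R)$ to $(q',R')$ by writing $c$. Let $\xi = c^{5}\widehat{R}$. Then $\tl(\xi) = \widehat{R}$ and $\hd(\xi) = \widehat{R'}$. The last letter of $\xi$ is the bit read, and $c_{\hd(\xi)} = c$ by (1). So $q' \in P_{\widehat{R'}}$ by (3).
\end{itemize}
No label contains $q_{*}$, so $m$ is safe.

Conversely, assume that $m$ is safe and let $K = 5m-4$. For $w = w_{1} ... w_{K}$, let $\rho(w)$ be the register $w_{1} w_{6} ... w_{5m-4}$. Let $i(w)$ be the index of the last $1$ in $w$, with $i(0^{K}) = 0$. Put
$$c_{w} = w_{1}, \qquad p_{w} = \lceil i(w)/5 \rceil \bmod 2,$$
and let $P_{w}$ be the set of states $q$ such that $(q,\rho(w))$ occurs in the run of width $m$. These triples are labels because $m$ is safe, and (1) holds.

If $w \neq 0^{K}$, passing from $w$ to $\tl(w00000)$ lowers $\lceil i(w)/5 \rceil$ by exactly one, so the hypothesis of (2) is false. If $w = 0^{K}$, then $q_{0} \in P_{w}$. So (2) holds.

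Finally, for $\xi$ of length $K + 5 = 5m+1$ we have
$$\rho(\tl(\xi)) = \xi_{6} \xi_{11} ... \xi_{5m+1}, \qquad \rho(\hd(\xi)) = \xi_{1} \xi_{6} ... \xi_{5m-4}, \qquad c_{\hd(\xi)} = \xi_{1}.$$
If $\delta(q,\xi_{5m+1}) = (q',\xi_{1})$, then $(q',\rho(\hd(\xi)))$ is the successor of $(q,\rho(\tl(\xi)))$. So (3) holds.

{\sbd Theorem:} Let $u$ be a first order term on $f, a, b$ in which a variable $x$ occurs at least twice, and let $y$ be a new variable. Let $v$ be obtained from $u$ by replacing one occurrence of $x$ by $\pr{T_{5}[y]}{C[y]}$, the other occurrences of $x$ by $\pr{y}{y}$, and all the other variables by $a$. It is undecidable, given $n$ and perfect trees $s_{1}, ..., s_{n}, t_{1}, ..., t_{n}$, whether the independent pair
$$(F~s_{1}~...~s_{n}) = u \qquad\qquad (F~t_{1}~...~t_{n}) = v$$
has a solution. In particular this holds for
$$u = \pr{x}{x}, \qquad v = \pr{\pr{y}{y}}{\pr{T_{5}[y]}{C[y]}}.$$

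Take the rules associated with a shift machine. By Lemmas 1 and 3, it is enough to show that $\theta u \Rightarrow \theta v$ for some $\theta$ if and only if $Y \Rightarrow T_{5}[Y]$ and $Y \Rightarrow C[Y]$ for some tree $Y$.

Given such a tree, let $\theta y = Y$ and $\theta x = \pr{Y}{Y}$, and send the other variables to $a$. Then $\theta u \Rightarrow \theta v$.

Conversely, consider a step $\theta u \Rightarrow \theta v$ and let $Y = \theta y$. Let $\pi$ be the position of the distinguished occurrence of $x$, and $\pi'$ that of another occurrence. A rewritten position carries a perfect tree in $\theta v$, so no prefix of $\pi$ is rewritten. Hence $\theta x$ has the form $\pr{X}{X'}$, with $X \Rightarrow T_{5}[Y]$ and $X' \Rightarrow C[Y]$.

Suppose that a prefix of $\pi'$ is rewritten. Then $\theta x$ is a subtree of a label, so $X'$ is perfect of height less than $L$. No rule applies in $X'$, hence $X' = C[Y]$, which is impossible since $C[Y]$ is not perfect. So no prefix of $\pi'$ is rewritten, and we get $X \Rightarrow Y$ and $X' \Rightarrow Y$. By Lemma 2, $X = X' = Y$. Thus $Y \Rightarrow T_{5}[Y]$ and $Y \Rightarrow C[Y]$.

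\section{Two Algorithms that Delimit the Undecidable Case}

In the theorem each right-hand side has a repeated variable, and $y$ occurs at several depths. We show that neither feature can be removed. Both algorithms use the imitation and projection substitutions of Huet \cite{Huet}. The first one is in the spirit of \cite{Prehofer}. The condition in the second one is analogous to that of the balanced systems of \cite{CGJV}.

{\sbd Proposition 1:} Solvability is decidable for the problems
$$(F~s_{1}~...~s_{n}) = u \qquad\qquad (F~t_{1}~...~t_{n}) = v$$
in which the $s_{i}$, the $t_{i}$, $u$ and $v$ are first order terms and each variable of $u$ occurs only once in the problem.

We maintain a list of equations $(G_{j}~s_{1}~...~s_{n}) = u_{j}$, with distinct variables $G_{j}$, together with a linear problem $N$. Each variable of a term $u_{j}$ has only one occurrence in the list and $N$ together. In $N$, the arguments of the second order variables are first order terms. Initially the list contains the first equation and $N$ contains the second one.

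If $u_{1}$ is a variable, we delete its equation, since this variable can be given the value of the left-hand side. Otherwise $u_{1} = (g~u'_{1}~...~u'_{p})$ for a constant $g$. In any solution the head of the value of $G_{1}$ is a bound variable or $g$, and we branch over these cases.
\begin{itemize}
\item
We substitute the $i$-th projection for $G_{1}$, and move the resulting equation $s_{i} = u_{1}$ to $N$.
\item
We substitute $\lambda z_{1} ... \lambda z_{n}\,(g~(H_{1}~z_{1}~...~z_{n})~...~(H_{p}~z_{1}~...~z_{n}))$ for $G_{1}$, with new variables $H_{k}$. We replace the first equation of the list by the equations $(H_{k}~s_{1}~...~s_{n}) = u'_{k}$.
\end{itemize}
The invariant is preserved, because the terms that get duplicated contain no second order variable and no variable of $u$. The total size of the $u_{j}$ decreases. When the list is empty, we decide $N$ with the algorithm of \cite{Dowek}.

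{\sbd Corollary 1:} Fix a first order term $u$ on $f, a, b$. Solvability of the independent pairs whose first right-hand side is $u$ is decidable if and only if no variable occurs twice in $u$.

This follows from Proposition 1 and the theorem.

{\sbd Proposition 2:} Solvability is decidable for the independent pairs in which all the occurrences of any one first order variable are at the same depth.

It is enough to look for closed solutions built from $a$ and the constants of the problem. Call {\it level} of a variable the depth at which it occurs, so that $F$ has level $0$. Let $D$ be the largest level.

While a variable has level less than $D$, we branch over the finitely many possible heads of its value and apply the corresponding projection or imitation. (A first order variable has only imitations.) Since the arguments are closed, each new variable again occurs at a single depth, one more than that of the variable it replaces. So this phase terminates, and then every occurrence of a variable is at depth $D$.

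Now we decompose the equations between rigid terms. Either a clash occurs, or we are left with equations between subterms at depth $D$. Each side of these is either closed or a variable applied to zero or more closed arguments. An equation between two closed terms can be checked. An equation with exactly one closed side leaves finitely many values for its variable, all of them closed. We branch over these values, which eliminates the variable and preserves the form of the equations. In the end only flexible-flexible equations remain. They are solved by $a$ and the constant functions with value $a$.

\section{An Application to Problems with Two Variables}

{\sbd Corollary 2:} It is undecidable, given $n$ and trees $s_{1}, ..., s_{n}, t_{1}, ..., t_{n}$, whether the problem
$$(F~s_{1}~...~s_{n}) = \pr{y}{y} \qquad\qquad (F~t_{1}~...~t_{n}) = \pr{T_{5}[y]}{C[y]}$$
has a solution.

With the rules associated with a shift machine, a step $\pr{Y}{Y} \Rightarrow \pr{T_{5}[Y]}{C[Y]}$ cannot rewrite the root, because its target is not perfect. So it exists if and only if $Y \Rightarrow T_{5}[Y]$ and $Y \Rightarrow C[Y]$. We conclude with Lemmas 1 and 3.

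{\sbd Remark:} Thus one first order variable suffices in the theorem of \cite{GJV}. Without any first order variable, a problem of this form is a second order matching problem and is decidable \cite{HL}.

{\sbd Definition:} A {\it set of definitions} is a set of equations $E = \{d_{1} = s_{1}, ..., d_{n} = s_{n}\}$, where the $d_{i}$ are distinct constants of type $\iota$ and the $s_{i}$ are closed first order terms that contain none of them. We write $E(t)$ for the result of replacing each $d_{i}$ by $s_{i}$ in $t$. A first order substitution $\theta$, whose values may contain the $d_{i}$, {\it unifies $t$ and $t'$ under $E$} when $E(\theta t) = E(\theta t')$.

{\sbd Corollary 3:} It is undecidable, given two sets of definitions $E_{1}$ and $E_{2}$, whether some substitution unifies $z$ and $\pr{y}{y}$ under $E_{1}$, and also unifies $z$ and $\pr{T_{5}[y]}{C[y]}$ under $E_{2}$.

Take the rules associated with a shift machine and new constants $d_{1}, ..., d_{n}$. Let $E_{1}$ define $d_{i}$ as $s_{i}$ and let $E_{2}$ define $d_{i}$ as $t_{i}$. Then $Z \Rightarrow Z'$ if and only if $Z = E_{1}(e)$ and $Z' = E_{2}(e)$ for some closed term $e$ on $f, a, b, d_{1}, ..., d_{n}$.

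A tree $Y$ as in Lemma 3 therefore gives a solution. We send $y$ to $Y$, and $z$ to a term $e$ that witnesses $\pr{Y}{Y} \Rightarrow \pr{T_{5}[Y]}{C[Y]}$.

Conversely, let $\theta$ be a solution. We may assume that its values are closed terms on $f, a, b, d_{1}, ..., d_{n}$, by replacing with $a$ the maximal subterms that have another head. Let $X = E_{1}(\theta y)$ and $Y = E_{2}(\theta y)$. The term $\theta y$ witnesses $X \Rightarrow Y$. The term $\theta z$ witnesses $\pr{X}{X} \Rightarrow \pr{T_{5}[Y]}{C[Y]}$, and this step does not rewrite the root. So $X \Rightarrow T_{5}[Y]$ and $X \Rightarrow C[Y]$. By Lemma 2 with $X' = X$, we have $X = Y$, and Lemmas 1 and 3 conclude.

{\sbd Remark:} The problem of Corollary 3 is a special case of simultaneous rigid $E$-unification. The sharpest published undecidability result that we know for that problem \cite{GV} has two variables and three rigid equations, and its hypotheses encode tree automata. Here the hypotheses are non-recursive definitions, the terms to be unified are fixed, and there are two variables and two rigid equations. Neither number can be lowered, since the problem is decidable for one variable \cite{DGNVV} and for one rigid equation \cite{GNPS}.

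\end{document}
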